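# Global consistency and sharp splitting conditions for stability-based tuning with presence-only data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Classifiers for presence-only data can be tuned by maximizing classification stability, which requires no absence labels. Wang and Fang (2013) stated that some local maximizer of this criterion is consistent if $vr^2\to\infty$, where $v$ is the validation size and $r$ is the order of the instability. In this article, we show for balanced classifiers that every global maximizer over $K$ candidates is consistent if $vr/\log K\to\infty$. This condition cannot be weakened, however many splits are averaged. We then propose a scheme in which the two training sets borrow observations from each other, and prove its consistency with no condition on the splitting ratio. For bounded $K$ it needs only $Nr\to\infty$, where $N$ is the size of the whole background sample, and this is necessary for any selection rule.

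**Key words:** Cross validation, Data splitting, Lower bound, Selection consistency, Stability, Tuning

## 1 Introduction

In presence-only data, only members of the positive class are labeled, and they are accompanied by a large unlabeled background sample. Such data arise in text classification (Liu et al., 2003), ecology (Ward et al., 2009) and gene function prediction (Wang and Fang, 2013). Since no absence is ever observed, cross validation (CV) of the classification error favors rules that predict presence everywhere.

Stability offers a criterion that needs no labels. Among others, Turney (1995) and Sun, Qiao and Cheng (2016) studied the agreement between classifiers trained on independent samples, Wang (2010) used stability to select the number of clusters, and Sun, Wang and Fang (2013) used it to tune variable selection. For presence-only data, Wang and Fang (2013) split the $N$ background observations into two training sets of size $m$ and a validation set of size $v=N-2m$, and maximized the correlation between the two fitted classifiers. Their main theorem gives a consistent sequence of local maximizers when $vr_m^2\to\infty$, where $r_m$ is the rate at which the correlation approaches one.

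This result leaves two questions. First, the procedure returns a global maximizer, which the theorem does not cover. Second, the splitting condition is costly: for $r_m=m^{-1/2}$, only a vanishing fraction of the data can be used for training. More is known about CV of prediction error. Yang (2006) weakened the splitting condition for comparing two classifiers by exploiting their small disagreement, and van der Vaart, Dudoit and van der Laan (2006) proved oracle inequalities. In the other direction, Kearns and Ron (1999) and Nachum, Urbanke and Weinberger (2025) constructed algorithms for which leave-one-out or $k$-fold CV is no more accurate than one hold-out set. These results concern the loss of one fitted rule, and do not determine what is needed for a correlation between two separately trained rules.

This article answers both questions. First, we prove global consistency of the original procedure under $vr_m/\log K\to\infty$, with a finite-sample bound that holds for any number of splits. Second, we show that this condition is necessary, even if all splits are averaged. Third, we remove the splitting condition by letting the training sets overlap. The new scheme is consistent for every $m\le N/2$, under a condition on $N$ that is optimal for bounded $K$ and within a factor $\log K$ of optimal in general. The first result builds on the variance argument of Yang (2006), whereas the other two rest on the two-sample structure of the criterion.

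Section 2 reviews the criterion and its local consistency. Section 3 gives the sharp condition for disjoint splitting, and Section 4 develops overlapping splitting. A summary follows in Section 5, and all proofs are collected in the Appendix.

## 2 Presence-only data and classification stability

The background sample consists of $N$ independent copies of $\mathbf X\in\mathbf R^p$. The presence sample is independent of it, is shared by all fits, and is held fixed. For each $\lambda$ in a candidate set $\Lambda_m$, an algorithm $\phi_\lambda$ maps the presence sample and $m$ background observations to a classifier with values in $\{-1,1\}$. Examples are the PO-TSVM and PO-ESSL of Wang and Fang (2013), with $\lambda=(C_1,C_2)$. Limits are taken as $m\to\infty$, and all other sizes may depend on $m$. Suprema over uncountable sets are assumed measurable.

For two classifiers, write $d(\phi,\phi^*)=1-\mathrm{corr}(\phi(\mathbf X),\phi^*(\mathbf X))$. A population or sample correlation is set to zero when either variance is zero.

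**Definition 1** *(Classification Stability) Let $\hat\phi_\lambda$ and $\hat\phi_\lambda^*$ be trained on two independent background samples of size $m$, with the same two samples used for every $\lambda$. Put $d_\lambda=d(\hat\phi_\lambda,\hat\phi^*_\lambda)$. The stability of $\phi_\lambda$ is $s(\phi_\lambda;m)=1-Ed_\lambda$.*

The estimation scheme of Wang and Fang (2013) is as follows.

**Algorithm 1:**

*Step 1.* Divide the background sample at random into two training sets of size $m$ and a validation set of size $v=N-2m\ge1$.

*Step 2.* For each $\lambda$, fit $\phi_\lambda$ to each training set, and compute the sample correlation of the two fits on the validation set.

*Step 3.* Average over $B$ random divisions to obtain $\hat s(\phi_\lambda;m)$, and return a maximizer $\hat\lambda_m$.

Local consistency says little about this procedure. For given $v$ and $B$, the function $\hat s$ takes finitely many values. Its maximum over any nonempty open set of parameters is therefore attained, and the point attaining it is a non-strict local maximizer. On a continuum of parameters, such local maximizers approximate any target whatsoever. We therefore study global maximizers.

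## 3 Tuning via disjoint splitting

### 3.1 Global consistency

Let $\lambda_{m,o}\in\Lambda_m$ be the target, and let $\Lambda_m'\subset\Lambda_m$ be a nonempty set of competitors to be excluded. Write
$$d_o=d_{\lambda_{m,o}},\qquad G=\inf_{\lambda\in\Lambda_m'}d_\lambda-d_o,\qquad G_-=\max(-G,0).$$

**Definition 2** *(Optimal $\lambda$) We call $\lambda_{m,o}$ optimal against $\Lambda_m'$, with rate $r_m\in(0,1]$ and margin $\gamma_m\in(0,1]$, if $Ed_o=O(r_m)$ and each $\epsilon>0$ admits $a_\epsilon>0$ such that, for all large $m$,*
$$P(G\ge a_\epsilon\gamma_mr_m)\ge1-\epsilon.\tag{1}$$

The setting of Wang and Fang (2013) corresponds to $\gamma_m=1$. As printed, their definition keeps a ratio of two correlations away from one, which is impossible if both correlations tend to one. Their accompanying discussion indicates that the intended condition is $d_\lambda\ge(1+a)d_o$ with high probability. Together with their exact-rate assumption, which gives $d_\lambda\ge cr_m$, this yields $d_\lambda-d_o\ge ac\,r_m/(1+a)$. The printed version, with only the optimal correlation tending to one, is covered by $r_m=1$. For a bounded number of competitors, (1) follows from these pairwise comparisons. In general it requires them to hold simultaneously.

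**Assumption 1.** There is a constant $\pi_0\in(0,1/2]$ such that every fitted classifier either is constant or assigns probability at least $\pi_0$ to each class.

**Assumption 2.** Either $B$ is bounded, or $EG_-=o(\gamma_mr_m)$.

Assumption 1 is a population form of the class balance constraint of Wang and Fang (2013). It is not among their stated assumptions, but their proof implicitly uses a condition of this kind when it bounds the variance of the standardized products by a constant. Remark 1 below relaxes it. Assumption 2 keeps rare splits from dominating the average. It holds if $\gamma_m=1$ and $d_o/r_m$ is uniformly integrable, because $G_-\le d_oI(G<0)$ and $P(G<0)\to0$.

Let $K\ge2$ be the number of candidates. In Theorem 1, $K\ge2$ may instead be any nonrandom bound on the number of distinct vectors
$$\big(\hat\phi_\lambda(\mathbf x_i),\hat\phi^*_\lambda(\mathbf x_i)\big)_{i\le2v},\qquad\lambda\in\Lambda_m,$$
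valid for all training samples and all $\mathbf x_1,\dots,\mathbf x_{2v}$. For linear classifiers, Sauer's lemma allows $K=(2v+1)^{2p+2}$, so the whole continuum of $(C_1,C_2)$ is covered. Let $\bar d_\lambda$ be the average of $d$ over the $B$ pairs of classifiers fitted at $\lambda$.

**Theorem 1** *Under Assumption 1, for all $m,v,B\ge1$ and $t>0$, with probability at least $1-e^{-t}$,*
$$\sup_{\lambda\in\Lambda_m}\Big|\sqrt{1-\hat s(\phi_\lambda;m)}-\sqrt{\bar d_\lambda}\Big|\le32\sqrt{\frac{\log(128K)+2t}{\pi_0v}}.\tag{2}$$
*Suppose also that $\lambda_{m,o}$ is optimal in the sense of Definition 2, that Assumption 2 holds, and that*
$$\frac{v\,r_m\gamma_m^2}{\log K}\to\infty.\tag{3}$$
*Then, with probability tending to one, no global maximizer of $\hat s(\phi_\lambda;m)$ lies in $\Lambda_m'$.*

Take $\Lambda_m'=\{\lambda\in\Lambda_m:\|\log\lambda-\log\lambda_{m,o}\|>\eta\}$. If the hypotheses hold for each fixed $\eta>0$, then $\hat\lambda_m/\lambda_{m,o}\to1$ coordinatewise in probability, for every choice of global maximizers. Letting $\eta=\eta_m$ shrink gives a rate. For instance, with a quadratic margin $\gamma_m=\eta_m^2$, the error is at most $\eta_m$ with probability tending to one whenever $\eta_m\gg\{\log K/(vr_m)\}^{1/4}$.

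Theorem 1 also changes how the data should be split. Let $\gamma_m=1$ and let $K$ be bounded. For $r_m=m^{-1/2}$, the earlier requirement $v/m\to\infty$ becomes $v/\sqrt m\to\infty$. More generally, if $r_m=m^{-\alpha}$ with $1/2\le\alpha<1$, the earlier theorem forces the training fraction $2m/N$ to zero, whereas (3) allows it to tend to one.

### 3.2 Necessity of the splitting condition

When $B$ is large, every observation is used for validation in some split. One might hope that $N$ could then replace $v$ in (3). The next theorem rules this out.

**Theorem 2** *Suppose that $v\to\infty$, $K\ge3$, and $vr_m\gamma_m^2/\log K$ is bounded. There is a problem with $K$ candidates and $\mathbf X$ uniform on $[0,1]^4$ that has the following properties.*

*(i) Definition 2 holds with rate $\max(r_m,1/v)$ and margin $\gamma_m$. With probability tending to one, all $d_\lambda$ are of the exact order of this rate.*

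*(ii) Assumption 1 holds with $\pi_0=1/2$, and $G\ge0$, so Assumption 2 holds.*

*(iii) For all large $m$ and every $B\ge1$, with probability at least $2^{-14}$, all global maximizers of $\hat s(\phi_\lambda;m)$ lie in $\Lambda_m'$. The same holds if all possible splits are averaged.*

If (3) fails, Theorem 2 applies along a subsequence. Thus, for $v\to\infty$ and $K\ge3$, condition (3) is necessary and sufficient for Algorithm 1 to be consistent on all problems with $K$ candidates that satisfy the assumptions with margin $\gamma_m$ and a rate of at least $r_m$.

As in the parity example of Kearns and Ron (1999), the proof uses a statistic of the whole sample to link the training and validation data. Here, however, neither classifier sees the whole complement of the validation set. We encode each training set by an angle, in such a way that the two angles add when the predictions are multiplied.

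## 4 Tuning via overlapping splitting

### 4.1 Tuning criterion

Since the target $\lambda_{m,o}$ depends on $m$, we would like to free observations for validation without changing $m$. Overlapping training sets achieve this, but they make the two fits dependent. The following scheme controls the dependence by averaging separately over what each training set borrows. Fix an integer $L\ge1$, and put $k=\lfloor m/(L+1)\rfloor$.

**Algorithm 2:**

*Step 1.* Divide the background sample at random into two cores $S_I,S_{II}$ of size $m-k$ and a validation set of size $N-2m+2k$.

*Step 2.* Cut the first $Lk$ observations of $S_I$ into blocks $F_I^1,\dots,F_I^L$ of size $k$, and obtain $F_{II}^1,\dots,F_{II}^L$ from $S_{II}$ in the same way.

*Step 3.* For each $\lambda$ and $l\le L$, train $\hat\phi_\lambda^{I,l}$ on $(S_I,F_{II}^l)$ and $\hat\phi_\lambda^{II,l}$ on $(S_{II},F_I^l)$.

*Step 4.* Average the validation correlations of the $L^2$ pairs $(\hat\phi^{I,l}_\lambda,\hat\phi^{II,l'}_\lambda)$. Average again over $B$ random divisions to obtain $\tilde s(\phi_\lambda;m)$, and return a maximizer.

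Every fit uses exactly $m$ distinct background observations, and each division needs $2L$ fits per candidate. If $k=0$, the blocks are empty and the scheme reduces to Algorithm 1.

### 4.2 Global consistency and optimality

In this subsection, $K\ge2$ is the number of candidates.

**Theorem 3** *Suppose that Definition 2 holds with $\gamma_m=1$, that $d_o/r_m$ is uniformly integrable, and that Assumption 1 holds. Let $m\le N/2$ and $B\ge1$ be arbitrary. If*
$$\frac L{\log K}\to\infty\qquad\text{and}\qquad\frac{Nr_m}{L\log K}\to\infty,\tag{4}$$
*then, with probability tending to one, no global maximizer of $\tilde s(\phi_\lambda;m)$ lies in $\Lambda_m'$. In particular, $L=\lceil\sqrt{Nr_m}\rceil$ satisfies (4) whenever $Nr_m/(\log K)^2\to\infty$.*

The quantity $N-2m$ does not enter (4). The theorem covers $N=2m$, where Algorithm 1 has no validation data. It also allows algorithms whose output is sensitive to a single observation, such as those in Theorem 2. Precise knowledge of $r_m$ is rarely needed: for a grid of polynomial size in $N$, the choice $L=\lceil\log^2N\rceil$ works for all $r_m\ge N^{-1}\log^4N$.

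**Remark 1.** Nearly degenerate competitors can be accommodated. Suppose that $r_m\to0$, $\gamma_m=1$ and $d_o/r_m$ is uniformly integrable. Set a sample correlation to zero whenever either fit assigns less than a fraction $\pi_0/2$ of the validation set to one of the classes. Then the consistency conclusions of Theorems 1 and 3 need Assumption 1 only at $\lambda_{m,o}$.

The last result applies to every selection rule, including rules that know the algorithms completely.

**Theorem 4** *Suppose that $Nr_m\gamma_m^2/\log K$ is bounded. There are $K$ algorithms and $K$ distributions such that, under the $j$th distribution, the $j$th algorithm is optimal against all others with rate $r_m$ and margin $\gamma_m$. In each case, $G\ge0$, $d_o\le r_m$, and Assumption 1 holds with $\pi_0=1/2$. Any selection rule, under at least one of these distributions, finds the optimal algorithm with probability at most $K^{-1/4}$.*

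For bounded $K$ and $\gamma_m=1$, Theorems 3 and 4 show that consistent tuning over this class of problems is possible if and only if $Nr_m\to\infty$, at every training size $m\le N/2$. When $v$ is proportional to $N$, Theorems 1 and 4 show that Algorithm 1 attains the optimal condition for all $K$ and $\gamma_m$.

## 5 Summary

This article replaces the local consistency of stability-based tuning by global consistency, and determines the exact splitting condition for the original procedure. Borrowing between the training sets removes that condition. A factor $\log K$ remains between Theorems 3 and 4 when $K\to\infty$, and we do not know whether it can be removed when $v=o(N)$. The lower bounds are worst-case statements over learning algorithms. As in Wang and Fang (2013), the target is the most stable parameter, whose existence is assumed, and no claim is made about its generalization error.

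## Appendix: technical proofs

**Lemma 1** *Let $(p_{ij})$ and $(q_{ij})$ be distributions on $\{0,1\}^2$, and let $d(p)$ and $d(q)$ be one minus their correlations. Put $h^2=\sum_{ij}(\sqrt{p_{ij}}-\sqrt{q_{ij}})^2$. If both marginal means of $p$ lie in $[\pi_0,1-\pi_0]$, then*
$$\big|\sqrt{d(p)}-\sqrt{d(q)}\big|\le8h/\sqrt{\pi_0}.$$

**Proof:** Let $\mu_p$ be the first marginal mean, and put $a_p=(\sqrt{p_{ij}}(i-\mu_p))_{ij}\in\mathbf R^4$. Define $b_p$ from the second coordinate in the same way, and define $a_q,b_q$ likewise. By the Cauchy–Schwarz inequality, $|\mu_p-\mu_q|\le\frac12\sum|p_{ij}-q_{ij}|\le h$. Hence
$$\|a_p-a_q\|\le2h,\qquad\|a_p\|\ge\sqrt{\pi_0/2},$$
and the same holds for $b$.

If $a_q$ or $b_q$ is zero, then $8h/\sqrt{\pi_0}\ge2\sqrt2$, and the claim follows from $0\le d\le2$. Otherwise, for both distributions, $\sqrt{2d}$ is the distance between $a/\|a\|$ and $b/\|b\|$. On passing from $p$ to $q$, the first unit vector moves by at most $2\|a_p-a_q\|/\|a_p\|\le4\sqrt2h/\sqrt{\pi_0}$, and the second obeys the same bound. The triangle inequality completes the proof. ∎

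We use the relative deviation inequalities of Vapnik and Chervonenkis, in the form proved by Cortes, Greenberg and Mohri (2019). Suppose that a class of sets has at most $M$ traces on any $2v$ points, and let $P_v$ be the empirical measure of $v$ independent draws from $P$. Then each of
$$\sup_A\frac{P(A)-P_v(A)}{\sqrt{P(A)}}\qquad\text{and}\qquad\sup_A\frac{P_v(A)-P(A)}{\sqrt{P_v(A)}}$$
exceeds $u>0$ with probability at most $4Me^{-vu^2/4}$, where sets with zero denominator are omitted. Consequently,
$$P\Big(\sup_A\big|\sqrt{P(A)}-\sqrt{P_v(A)}\big|>u\Big)\le8Me^{-vu^2/4}.\tag{5}$$

**Lemma 2** *For each $b$ in a fixed finite set, consider a family of pairs of fits indexed by $\lambda$ and satisfying Assumption 1, together with an i.i.d. validation sample of size $v$ independent of that family. The dependence between different $b$ is arbitrary. Let $\bar d_\lambda$ and $\hat d_\lambda$ be the averages over $b$ of one minus the population and sample correlations, respectively.*

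*(i) The bound (2) holds with $\hat d_\lambda$ in place of $1-\hat s(\phi_\lambda;m)$.*

*(ii) Suppose that (3) holds, that $\bar d_o=O_p(r_m)$, and that each $\epsilon>0$ admits $a>0$ with*
$$\liminf_mP\Big(\inf_{\Lambda_m'}\bar d_\lambda-\bar d_o\ge a\gamma_mr_m\Big)\ge1-\epsilon.\tag{6}$$
*Then $P(\inf_{\Lambda_m'}\hat d_\lambda>\hat d_o)\to1$.*

**Proof:** Fix $b$ and condition on its fits. Each pair divides the input space into four cells, and the class of all these cells has at most $4K$ traces on $2v$ points. Let $h_\lambda^b$ be the distance in Lemma 1 between the population and empirical cell probabilities. Put
$$W_b=8\sup_\lambda h^b_\lambda/\sqrt{\pi_0},\qquad Y_b=\pi_0vW_b^2/1024.$$
Since $h^b_\lambda$ is at most twice the supremum in (5), we have $P(Y_b>y)\le32Ke^{-y}$. Therefore
$$Ee^{Y_b/2}\le\int_0^\infty\min(1,32K/x^2)\,dx=\sqrt{128K}.$$
By convexity, the average $\bar Y$ obeys the same bound; this use of convexity across splits follows Blum, Kalai and Langford (1999). Markov's inequality gives $P(\bar Y>\log(128K)+2t)\le e^{-t}$.

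By Lemma 1, the square roots of the population and sample instabilities of any pair in the $b$th family differ by at most $W_b$. This is also true if a fit is constant, since both instabilities then equal one. Minkowski's inequality shows that
$$W=\sup_\lambda\big|\hat d_\lambda^{1/2}-\bar d_\lambda^{1/2}\big|$$
is at most the root mean square of the $W_b$. This proves (i).

Under (3), it follows that $W=o_p(\gamma_m\sqrt{r_m})$. On the event in (6), if also $\bar d_o\le Cr_m$, then
$$\inf_{\Lambda_m'}\bar d_\lambda^{1/2}-\bar d_o^{1/2}\ge\sqrt{Cr_m+a\gamma_mr_m}-\sqrt{Cr_m}\ge\frac{a\gamma_m\sqrt{r_m}}{2\sqrt{C+a}}.$$
The right side exceeds $2W$ with probability tending to one. Taking $C$ large and $\epsilon$ small proves (ii). ∎

**Proof of Theorem 1:** The bound (2) is Lemma 2(i). Since $E\bar d_o=Ed_o=O(r_m)$, it remains to verify (6). Let $G^b$ be the value of $G$ in the $b$th split. Then
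$$\inf_{\Lambda_m'}\bar d_\lambda-\bar d_o\ge B^{-1}\sum_bG^b.$$
For bounded $B$, (6) follows from (1) and a union bound. Otherwise, Markov's inequality shows that, with probability at least $1-2\epsilon$, at least half of the $G^b$ are no smaller than $a_\epsilon\gamma_mr_m$. By Assumption 2, $B^{-1}\sum_bG^b_-=o_p(\gamma_mr_m)$. As $\epsilon$ is arbitrary, (6) follows. ∎

**Proof of Theorem 2:** Let $r=\max(r_m,10^6/v)$, which is at most one for large $m$. Put
$$J=\min\{\lfloor\log_2(K-1)\rfloor,\lfloor vr\rfloor\},\qquad\omega=\sqrt{J/(vr)},\qquad\gamma=\omega/32,\qquad Q=\omega vr.$$
Then $J\ge1$, $\omega\le1$ and $Q=\sqrt{Jvr}\ge1000$. The quantity $vr\gamma_m^2$ is $O(\log K)$ and is at most $vr$, so it is $O(J)$. Hence $\gamma\ge c\gamma_m$ for a constant $c>0$.

*The algorithms.* Write $\mathbf x=(x^{(1)},\dots,x^{(4)})$. Let $w_0(\mathbf x)=\mathrm{sign}(x^{(1)}-1/2)$, and let $w_1,\dots,w_m$ be the first $m$ Rademacher functions of $x^{(3)}$. These are independent uniform signs.

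In the fourth coordinate, choose disjoint intervals $A_{j,1},A_{j,-1}$ of length $r/(4J)$ for each $j\le J$, an interval $A$ of length $r/4$, and an interval $A'$ of length $\gamma r$. Let $\sigma_j$ equal $\pm1$ on $A_{j,\pm1}$ and zero elsewhere. For a sample $S$, define
$$\theta_j(S)=\omega\sum_{\mathbf x\in S}\sigma_j(\mathbf x).$$
The number $\sum_{\mathbf x\in S}x^{(2)}\bmod1$ is uniform and independent of all first, third and fourth coordinates. Use it as a seed to generate an index $M$ uniform on $\{1,\dots,m\}$ and signs $\alpha_j,\beta_j$. Given the fourth coordinates, these variables are independent, and
$$E\alpha_j=\cos\theta_j(S),\qquad E\beta_j=\sin\theta_j(S).$$
For $\tau\in\{-1,1\}^J$, competitor $\tau$ outputs $w_0\psi_\tau$, where
$$\psi_\tau=\begin{cases}\alpha_j&\text{on }A_{j,\tau_j},\\ \beta_j&\text{on }A_{j,-\tau_j},\\ w_M&\text{on }A\cup A',\\ 1&\text{elsewhere.}\end{cases}$$
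The optimal candidate outputs $w_0\psi_o$, where $\psi_o=1$ on $A'$ and $\psi_o=\psi_{(1,\dots,1)}$ elsewhere. Add copies of competitors until there are $K$ candidates.

Every fit has mean zero because of the factor $w_0$. Marking the second training sample by a star, we obtain, for every $\tau$,
$$d_o=\frac r{4J}\sum_j(2-\alpha_j\alpha_j^*-\beta_j\beta_j^*)+\frac r4I(M\ne M^*),\qquad d_\tau=d_o+\gamma rI(M\ne M^*).$$
Since $P(M=M^*)=1/m$, properties (i) and (ii) follow.

*A competitor favored by the data.* Let $D$ be the whole background sample. Using its fourth coordinates and auxiliary independent randomness, draw signs $\tau_j$ with conditional means $\sin\theta_j(D)$. This random $\tau$ does not depend on the split.

Fix a split $(S,S^*,V)$, and put
$$\Theta_j=\theta_j(S)+\theta_j(S^*),\qquad T_j=\sum_{\mathbf x\in V}\sigma_j(\mathbf x),\qquad\kappa_j=\tfrac12(\alpha_j\alpha_j^*-\beta_j\beta_j^*).$$
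On $A_{j,1}\cup A_{j,-1}$ we have $\psi_\tau\psi_\tau^*=\frac12(\alpha_j\alpha_j^*+\beta_j\beta_j^*)+\tau_j\sigma_j\kappa_j$. Thus
$$Z_0:=\sum_{\mathbf x\in V}(\psi_\tau\psi_\tau^*-\psi_o\psi_o^*)(\mathbf x)=\sum_j(\tau_j-1)\kappa_jT_j-Y,$$
where $Y$ is the sum of $1-w_Mw_{M^*}$ over the validation points in $A'$.

Given the fourth coordinates, $\kappa_j$ and $\tau_j$ are independent, with means $\frac12\cos\Theta_j$ and $\sin(\Theta_j+\omega T_j)$. Moreover, $T_j$ is symmetric and independent of $\Theta_j$. Hence $E\kappa_jT_j=0$ and
$$E\tau_j\kappa_jT_j=\tfrac12\,E(\cos^2\Theta_j)\,E(T_j\sin\omega T_j).$$
Since $\Theta_j$ is a sum of two i.i.d. symmetric variables, $E\cos2\Theta_j=\{E\cos2\theta_j(S)\}^2\ge0$. Therefore $E\cos^2\Theta_j\ge1/2$.

Let $\mu=ET_j^2=vr/(2J)=1/(2\omega^2)$. As $\mu\ge1/2$, we have $ET_j^4\le\mu+3\mu^2\le5\mu^2$. The inequality $t\sin\omega t\ge\omega t^2-\omega^3t^4/6$ then gives $E(T_j\sin\omega T_j)\ge\omega\mu/2$. Also $EY\le v\gamma r=Q/32$. It follows that
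$$EZ_0\ge J\omega\mu/8-Q/32=Q/32.\tag{7}$$
The variable $Y$ is nonnegative and at most twice a binomial variable with mean $Q/32$. Writing $\|\cdot\|_2$ for the $L_2$ norm, we get
$$\|Z_0\|_2\le2J\sqrt\mu+2(Q/32+1)=\sqrt2Q+Q/16+2.\tag{8}$$

*Passing to correlations.* For either of the two candidates, let $\bar u,\bar u^*$ be the validation means of its two fits, $\overline{uu^*}$ the mean of their product, and $\hat\rho$ their sample correlation. Then
$$\hat\rho\sqrt{(1-\bar u^2)(1-\bar u^{*2})}=\overline{uu^*}-\bar u\bar u^*,$$
including when a sample variance is zero. The square root lies between $1-\bar u^2-\bar u^{*2}$ and $1$. Hence
$$|\hat\rho-\overline{uu^*}|\le\tfrac32(\bar u^2+\bar u^{*2}).$$
Given everything except the first coordinates of $V$, each of $\bar u$ and $\bar u^*$ is a mean of $v$ independent uniform signs, and so has fourth moment at most $3/v^2$. Thus $v\|\hat\rho-\overline{uu^*}\|_2\le6$.

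Put $Z=v(\hat\rho_\tau-\hat\rho_o)$. Then $\|Z-Z_0\|_2\le12$, so (7), (8) and $Q\ge1000$ give
$$EZ\ge Q/64,\qquad\|Z\|_2\le2Q.$$
These bounds hold for every fixed split, with the same $\tau$. They therefore hold for the average $\bar Z$ over any collection of splits chosen independently of the data and $\tau$. By the Cauchy–Schwarz inequality,
$$P(\bar Z>0)\ge(E\bar Z)^2/E\bar Z^2\ge2^{-14}.$$
On this event a competitor scores strictly above $\lambda_{m,o}$, which is the only candidate outside $\Lambda_m'$. This proves (iii). ∎

**Proof of Theorem 3:** Write $r=r_m$. The validation size satisfies $N-2m+2k\ge N/(L+1)-2$, so (4) implies (3) for this size. In each division, the validation set is independent of all the fits. We may therefore apply Lemma 2 to the $BL^2$ families of pairs, once we have verified (6) and $\bar d_o=O_p(r)$.

Consider one division, and put
$$d_\lambda^{ll'}=d(\hat\phi_\lambda^{I,l},\hat\phi_\lambda^{II,l'}),\qquad D_\lambda=L^{-2}\sum_{l,l'}d_\lambda^{ll'}.$$
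For the proof only, draw two fresh independent samples $F,F^*$ of size $k$. Train $\hat\phi_\lambda$ on $(S_I,F)$ and $\hat\phi_\lambda^*$ on $(S_{II},F^*)$. These are independent samples of size $m$, so the resulting $d_\lambda$ and $G$ are as in Definition 2. Let $\mathcal F$ be the $\sigma$-field generated by the two cores.

*A bounded embedding.* Put
$$R=r(L/\log K)^{1/4},\qquad g(t)=R(1-e^{-t/R}).$$
Then $R/r\to\infty$. On $[0,\infty)$, the function $g$ is increasing and 1-Lipschitz, and $0\le t-g(t)\le t\min(1,t/R)$.

Let $z_\phi\in L_2(P)$ be the classifier $\phi$ standardized to mean zero and variance one, with $z_\phi=0$ if its variance is zero. Then $d(\phi,\phi')=1-\langle z_\phi,z_{\phi'}\rangle$. In the direct sum of the tensor powers of $L_2(P)$, define
$$\Phi(\phi)=e^{-1/(2R)}\bigoplus_{j\ge0}\frac{z_\phi^{\otimes j}}{\sqrt{j!\,R^j}}.$$
It satisfies
$$\|\Phi(\phi)\|\le1,\qquad g(d(\phi,\phi'))=R\{1-\langle\Phi(\phi),\Phi(\phi')\rangle\}.\tag{9}$$
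This is the feature map of the Gaussian kernel. The concentration bound used next is the standard one for kernel means, as in Gretton et al. (2012).

*Replacing borrowed blocks by fresh ones.* Let $\mu_\lambda^I=E\{\Phi(\hat\phi_\lambda)\mid S_I\}$ and
$$\Delta_\lambda^I=\Big\|L^{-1}\sum_l\Phi(\hat\phi_\lambda^{I,l})-\mu_\lambda^I\Big\|.$$
Define $\mu_\lambda^{II}$ and $\Delta_\lambda^{II}$ symmetrically. Given $S_I$ alone, the blocks $F_{II}^l$ are independent copies of $F$, so the summands above are i.i.d. with mean $\mu_\lambda^I$. Hence $E(\Delta_\lambda^I\mid S_I)\le L^{-1/2}$.

Changing one summand changes $\Delta_\lambda^I$ by at most $2/L$. By the bounded differences inequality, the conditional moment generating function of the centered $\Delta_\lambda^I$ is at most $e^{t^2/(2L)}$ at $t$. It follows that
$$E\max_\lambda\Delta_\lambda^I\le(1+\sqrt{2\log K})/\sqrt L.$$
Conditioning on $S_{II}$ alone gives the same bound for $\Delta_\lambda^{II}$. No independence between the two errors is needed.

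The fresh fits are independent given $\mathcal F$, so $E\{g(d_\lambda)\mid\mathcal F\}=R(1-\langle\mu_\lambda^I,\mu_\lambda^{II}\rangle)$. By (9) and bilinearity,
$$\max_\lambda\Big|L^{-2}\sum_{l,l'}g(d_\lambda^{ll'})-E\{g(d_\lambda)\mid\mathcal F\}\Big|\le U_1:=R\max_\lambda(\Delta_\lambda^I+\Delta_\lambda^{II}).\tag{10}$$
Here $EU_1=O\{r(\log K/L)^{1/4}\}=o(r)$.

*Removing the truncation at the optimum.* Any three classifiers satisfy
$$d(\phi,\phi')\le2d(\phi,\phi'')+2d(\phi'',\phi').$$
If all three have positive variance, this follows from $d(\phi,\phi')=\|z_\phi-z_{\phi'}\|^2/2$. Otherwise the right side is at least 2.

Take $\phi''$ to be a fit at $\lambda_{m,o}$ on an entirely new sample. Then $d_o^{ll'}$ is at most twice the sum of two variables, each distributed as $d_o$. Thus $ED_o\le4Ed_o$, which gives $\bar d_o=O_p(r)$. It also follows that the variables $d_o^{ll'}/r$ are uniformly integrable over $m,l,l'$. For any $C>0$,
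$$\frac{t-g(t)}r\le\frac trI(t>Cr)+\frac{C^2r}R.$$
Consequently, $U_2:=L^{-2}\sum_{l,l'}\{d_o^{ll'}-g(d_o^{ll'})\}$ is nonnegative and has expectation $o(r)$.

*Preserving the gap.* Fix $\epsilon>0$. Choose $a,C>0$ such that $\mathcal E=\{G\ge ar,\ d_o\le Cr\}$ has probability at least $1-\epsilon$ for large $m$. Once $R\ge(C+a)r$, we have $g'\ge e^{-1}$ on $[0,(C+a)r]$. Hence every $\lambda\in\Lambda_m'$ satisfies
$$g(d_\lambda)-g(d_o)\ge e^{-1}ar\,I(\mathcal E)-G_-.$$
Take conditional expectations, and use (10) and $g(t)\le t$, to obtain
$$\inf_{\Lambda_m'}D_\lambda-D_o\ge e^{-1}ar\,P(\mathcal E\mid\mathcal F)-E(G_-\mid\mathcal F)-2U_1-U_2.\tag{11}$$
As noted after Assumption 2, $EG_-=o(r)$. The three subtracted terms are therefore nonnegative with expectation $o(r)$.

Now average (11) over the $B$ divisions. By Markov's inequality, the average of $P(\mathcal E\mid\mathcal F)$ is at least $1/2$ with probability at least $1-2\epsilon$, and the average of the subtracted terms is $o_p(r)$. This proves (6), and Lemma 2(ii) completes the proof. ∎

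**Proof of Remark 1:** Consider one pair of fits. Let $d$ be its instability, $\hat d$ its modified sample instability, and $h$ the distance between its population and empirical cell probabilities.

If the modification is inactive, apply Lemma 1 with the empirical distribution as $p$ and with $\pi_0/2$ in place of $\pi_0$. If it is active, then $\hat d=1$. At $\lambda_{m,o}$, it can be active only if a fit is constant, in which case $d=1$, or if $h\ge\pi_0/2$. Thus, for a constant $C$ depending only on $\pi_0$,
$$\sqrt{\hat d}\ge\sqrt{\min(d,1)}-Ch\quad\text{at every }\lambda,\qquad\sqrt{\hat d}\le\sqrt d+Ch\quad\text{at }\lambda_{m,o}.$$
The tail bound for $h$ in Lemma 2 does not use balance, and part (ii) of that lemma uses only these two one-sided bounds. It therefore suffices to verify (6) with the instabilities of the competitors truncated at one.

In Theorem 1, this replaces $G$ by $G'=\min(G,1-d_o)$. Since $r_m\to0$, the variable $G'$ satisfies (1), and $EG'_-\le E\{d_oI(G'<0)\}=o(r_m)$. In Theorem 3, replace $R$ by $\min(R,1)$. Then $R/r_m$ still diverges and $g(t)\le\min(t,1)$, so the same proof applies. ∎

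**Proof of Theorem 4:** Let $r=r_m$ and $\gamma=c\gamma_m$, where the constant $c\in(0,1]$ is chosen so that $Nr\gamma^2\le\log K$. On $[0,1]^4$, take $w_0,\dots,w_m$ and the index $M$ as in the proof of Theorem 2.

Let $\chi_1,\dots,\chi_K$ be functions of $x^{(4)}$ that are independent uniform signs on $[0,r/2]$ and vanish elsewhere. Algorithm $i$ outputs $w_0w_M$ on $\{\chi_i=1\}$ and $w_0$ elsewhere. Let $P_j$ have density $1-\gamma\chi_j$, and let $P_0$ be uniform. Take the presence class to be $\{x^{(4)}>1/2\}$, so that the presence sample carries no information about $j$.

Under $P_j$, every fit has mean zero, and
$$d_i=\frac r4\{1-\gamma I(i=j)\}\,I(M\ne M^*).$$
This gives the stated properties. The likelihood ratio of $P_j^N$ to $P_0^N$ has second moment $(1+r\gamma^2/2)^N\le\sqrt K$ under $P_0^N$. For any rule $\hat j$, possibly randomized, two applications of the Cauchy–Schwarz inequality give
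$$\frac1K\sum_jP_j^N(\hat j=j)\le K^{-3/4}\sum_j\{P_0^N(\hat j=j)\}^{1/2}\le K^{-1/4}.\qquad∎$$
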